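# Greedy sensor selection for nonlinear models: exact transient length and worst-case guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy sensor selection for nonlinear models maximizes an average of regularized, possibly truncated, log-determinants of $N\times N$ Fisher information matrices (FIMs) over $D$ parameter values. This paper asks how many steps can pass before the greedy gain is bounded independently of the regularization and of all numerical data. For individual FIMs of rank at most $\rho$, the answer is exactly $\big(\sum_{j=0}^{\rho}\binom Nj\big)^D-1$. This equals $(N+1)^D-1$ for rank one and $2^{ND}-1$ for unrestricted rank. For unrestricted rank, we deduce that the worst-case approximation ratio is $(1+o(1))2^{ND-1}$ as $ND\to\infty$. This holds for the averaged constraint, and for the pointwise constraints when they are met up to a fixed tolerance. Without a tolerance, the latter ratio is unbounded. In contrast, for rank-one rational models on a randomly jittered grid, the gain is bounded after $N$ steps with high probability, in terms of the degree and the size of the model only.

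*Keywords:* Greedy sensor selection, Fisher information matrix, Submodular cover, Exterior algebra

## 1. Introduction

A sensor network should reach a prescribed estimation accuracy with few sensors. Under a nonlinear model, the accuracy depends on the unknown parameter, so it is imposed on a grid of parameter values [2]. Greedy methods merge these requirements into one average of log-determinants [1,3]. An auxiliary term $\varepsilon\mathbf I$ keeps the logarithms finite, but it makes the first gains very large, and the available guarantees deteriorate with these gains. This paper determines how long such a transient can last.

### 1.1. Related prior works

Rao et al. [3] apply the greedy rule to the plain average. Cui et al. [1] truncate each term at its threshold, as in [4], so that every grid point is served. Wolsey's analysis [5] bounds the approximation ratio of both rules by one plus the logarithm of the first gain over the last.

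To remove the influence of $\varepsilon$, Cui et al. restart this analysis after the first step $N^*$ at which all FIMs have full rank. They observe $N^*=N$ in their simulations. However, a nearly singular FIM produces large gains just as a singular one does, so the restarted bound still depends on the data.

For one grid point and rank-one FIMs, the greedy rule is closely related to column pivoting, which reveals rank up to a factor exponential in $N$ [7]. Design guarantees for this case are given in [8]. For sensors of higher rank, Haddock et al. [9] show that greedy selection with a fixed budget secures no data-independent fraction of the best volume. To our knowledge, no data-independent bound on the transient was known for higher ranks or for several grid points.

Other algorithms can behave better. For $N=1$, linear programming gives the ratio $O(1+\ln D)$ [10], and bicriteria results exist for general submodular constraints [11]. Our lower bounds concern the greedy rules only.

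Our upper bound borrows two ideas. One is the triangular criterion in an exterior algebra, known from the skew two-families theorems [12,13]. The other is the comparison of a triangular matrix with a low-rank one, used for reduced bases in [14].

### 1.2. Contributions

Let the individual FIMs have rank at most $\rho$, and put
$$q=\sum_{j=0}^{\rho}\binom Nj,\qquad Q=q^D-1. \tag{1}$$

1. The transient of both greedy rules has worst-case length exactly $Q$ (Theorem 1).
2. We obtain guarantees free of $\varepsilon$ and of the numerical data, for the averaged constraint and, up to a tolerance, for the pointwise constraints (Theorem 2). Their leading term $Q$ is asymptotically attained for unrestricted rank, and for rank one as $D\to\infty$, even with $N^*\le N$ (Theorem 3).
3. For rational models on a jittered grid, the gain is bounded after $q-1$ steps with high probability (Theorem 4). The bound depends on the degree and the size of the model, but not on its coefficients or on $\varepsilon$. This covers range-based localization.

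Section 2 states the problem, and Section 3 determines the transient. Section 4 derives the guarantees. Section 5 treats rational models, and Section 6 concludes.

*Notations:* We write $[D]=\{1,\dots,D\}$, $x^+=\max(x,0)$, $\ln^+x=(\ln x)^+$ and $n=ND$. The symbol $\preceq$ denotes the semidefinite order. For $\mathbf A\succ0$ and $\mathbf H\succeq0$, let
$$\ell(\mathbf A,\mathbf H)=\ln\det(\mathbf A+\mathbf H)-\ln\det\mathbf A.$$
This quantity is nonincreasing in $\mathbf A$.

## 2. Problem analysis and statement

### 2.1. Nonlinear measurement model

There are $M$ independent sensors and $D$ grid points $\boldsymbol\theta_d\in\mathbb R^N$. Sensor $m$ has the FIM $\mathbf F_m(\boldsymbol\theta)\succeq0$, of rank at most $\rho$, where $1\le\rho\le N$. A scalar measurement $h_m(\boldsymbol\theta)$ in Gaussian noise of constant variance has rank at most one.

Any rank-one matrices can be prescribed on the grid, by choosing a polynomial $h_m$ with suitable gradients. A sensor with $\rho$ such channels realizes any matrices of rank at most $\rho$.

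### 2.2. Performance metric

For $\varepsilon>0$, let
$$f(\mathcal S,\boldsymbol\theta)=\ln\det\Big(\varepsilon\mathbf I+\sum_{m\in\mathcal S}\mathbf F_m(\boldsymbol\theta)\Big).$$
Following [1], we consider two problems. Each asks for a smallest set $\mathcal S$ with zero deficit $R(\mathcal S)$:
$$\mathbf P_1:\ R(\mathcal S)=\sum_d\big(\gamma_d-f(\mathcal S,\boldsymbol\theta_d)\big)^+,\qquad
\mathbf P_{\rm avg}:\ R(\mathcal S)=\Big(D\bar\gamma-\sum_d f(\mathcal S,\boldsymbol\theta_d)\Big)^+.$$
We assume feasibility and an optimal size $K_{\rm opt}\ge1$.

For $\mathbf P_1$, the `Avg.-Trunc.` rule [1] adds an unused sensor that decreases $R$ the most. For $\mathbf P_{\rm avg}$, the `Avg.` rule [3] adds one that increases $\sum_d f$ the most, which also decreases $R$ the most. Ties are broken arbitrarily.

Let $\mathcal S^{(t)}=\{s_1,\dots,s_t\}$ be the selection after $t$ steps, and let $K$ be its final size. Put
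$$R_t=R(\mathcal S^{(t)}),\qquad b_t=R_{t-1}-R_t,\qquad \beta_t=b_t/D,$$
with all three equal to zero for $t>K$. Since $-R$ is nondecreasing and submodular,
$$b_1\ge b_2\ge\cdots,\qquad R_{t-1}\le K_{\rm opt}\,b_t. \tag{2}$$
For $0<\eta\le1$, let $K_\eta$ be the first step with $R_t\le\eta$. At that step, every constraint holds up to $\eta$.

### 2.3. Problem statement

**Definition 1.** The *transient length* is the least $L$ such that $\beta_{L+1}$ is bounded by a function of $(N,D,\rho)$ alone, over all sensor sets, FIMs, thresholds and $\varepsilon>0$.

The ranks of the $D$ accumulated FIMs can increase at most $ND$ times in total. One might therefore expect a transient of at most $ND$ steps.

## 3. Transient of the greedy selection

**Theorem 1.** *For both $\mathbf P_1$ and $\mathbf P_{\rm avg}$, the transient length is exactly $Q$. More precisely:*

1) *For every integer $T>Q$,*
$$D\beta_T\le\frac{T}{T-Q}\ln(2QT^2). \tag{3}$$

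2) *For all $\varepsilon>0$ and $\lambda\ge1$, there is an instance with $D\beta_Q\ge\lambda$ in which every nonzero eigenvalue of every individual FIM is at least $e^\lambda\varepsilon$.*

Thus, the lower bound respects the requirement of [1, (18)] that $\varepsilon$ be much smaller than these eigenvalues.

The proof uses three lemmas. The first removes the truncation. Below, *block diagonal* means having $D$ diagonal blocks of size $N\times N$.

**Lemma 1.** *There are block diagonal matrices $\mathbf H_1,\dots,\mathbf H_K\succeq0$, with blocks of rank at most $\rho$, such that $\mathbf A_t=\varepsilon\mathbf I+\sum_{u\le t}\mathbf H_u$ satisfies*
$$\ell(\mathbf A_{t-1},\mathbf H_u)\le\ell(\mathbf A_{t-1},\mathbf H_t)=b_t,\qquad t\le u\le K.$$

**Proof.** For $\mathbf P_1$, let block $d$ of $\mathbf H_u$ be $\tau\mathbf F_{s_u}(\boldsymbol\theta_d)$. Take $\tau=1$ if constraint $d$ is still violated after step $u$, and $\tau=0$ if it held before step $u$. Otherwise, choose $\tau\in(0,1]$ so that block $d$ of $\mathbf A_u$ has log-determinant exactly $\gamma_d$. This gives the equality.

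Now let $t\le u$, and consider a block with $\tau>0$ at step $u$. No scaling occurred in it before step $u$. The log-determinant of this block of $\mathbf A_{t-1}+\mathbf H_u$ is thus at most $f(\mathcal S^{(t-1)}\cup\{s_u\},\boldsymbol\theta_d)$. It is also at most $\gamma_d$, because $\mathbf A_{t-1}+\mathbf H_u\preceq\mathbf A_u$.

Summing over the blocks shows that $\ell(\mathbf A_{t-1},\mathbf H_u)$ is at most the decrease in $R$ offered by $s_u$ at step $t$. This is at most $b_t$.

For $\mathbf P_{\rm avg}$, argue in the same way with one factor $\tau$ common to all blocks. □

The second lemma is the main estimate. Its error parameter $\kappa$ is needed in Section 5.

**Lemma 2.** *Let $\mathbf A_0\succ0$ and $\mathbf H_1,\dots,\mathbf H_T\succeq0$ be block diagonal, with the blocks of each $\mathbf H_t$ of rank at most $\rho$. Put $\mathbf A_t=\mathbf A_{t-1}+\mathbf H_t$ and $\ell_{tu}=\ell(\mathbf A_{t-1},\mathbf H_u)$. Suppose that $\ell_{tt}\ge\lambda$ for all $t$, and $\ell_{tu}\le\ell_{tt}+\kappa$ for all $t<u$, where $\kappa\ge0$. If $T>Q$, then*
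$$(T-Q)\lambda\le T\ln(2QT^2)+Q\kappa. \tag{4}$$

**Proof.** We may assume $\lambda\ge\ln2$, since (4) is otherwise trivial.

*Lifting.* Let $C_j(\cdot)$ denote the $j$th compound matrix, with $C_0=1$. For $\mathbf X$ with blocks $\mathbf X_d$, define the $Q\times Q$ matrix
$$\Lambda(\mathbf X)=\bigoplus_{\mathbf j\in\{0,\dots,\rho\}^D\setminus\{\mathbf 0\}}C_{j_1}(\mathbf X_1)\otimes\cdots\otimes C_{j_D}(\mathbf X_D).$$
The map $\Lambda$ is multiplicative and preserves positive (semi)definiteness. We have $\det(\mathbf I+\mathbf Y)=\sum_j\operatorname{tr}C_j(\mathbf Y)$, and $C_j(\mathbf Y)=0$ for $j>\operatorname{rank}\mathbf Y$. Hence, with $\mathbf B_t=\Lambda(\mathbf A_{t-1})$ and $\mathbf G_u=\Lambda(\mathbf H_u)$,
$$e^{\ell_{tu}}=1+\operatorname{tr}(\mathbf B_t^{-1}\mathbf G_u). \tag{5}$$

Each summand of $\Lambda(\mathbf X)$ is the compression, to a fixed subspace, of a tensor product of at least one block of $\mathbf X$. Expanding this product for $\mathbf A_{t-1}+\mathbf H_t$ gives only positive semidefinite terms, including the two pure ones. Therefore,
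$$\mathbf B_{t+1}\succeq\mathbf B_t+\mathbf G_t. \tag{6}$$

*A low-rank matrix.* Let $\mu_t$ be the largest eigenvalue of $\mathbf B_t^{-1/2}\mathbf G_t\mathbf B_t^{-1/2}$, with unit eigenvector $\mathbf z_t$. Put $\mathbf y_t=\sqrt{\mu_t}\,\mathbf B_t^{1/2}\mathbf z_t$. Then
$$\mathbf y_t\mathbf y_t^{\mathsf T}\preceq\mathbf G_t,\qquad \mathbf y_t^{\mathsf T}\mathbf B_t^{-1}\mathbf y_t=\mu_t\ge\frac{e^{\ell_{tt}}-1}{Q}\ge\frac{e^{\ell_{tt}}}{2Q}.$$
The $T\times T$ matrix with entries $\Phi_{tu}=\mathbf y_t^{\mathsf T}\mathbf B_t^{-1}\mathbf y_u/\mu_t$ has unit diagonal and rank at most $Q$. The Cauchy–Schwarz inequality gives
$$\Phi_{tu}^2\le\mathbf y_u^{\mathsf T}\mathbf B_t^{-1}\mathbf y_u/\mu_t.$$
For $u>t$, the numerator is at most $e^{\ell_{tt}+\kappa}$ by (5). For $u<t$, it is at most $1$, because (6) gives $\mathbf B_t\succeq\mathbf y_u\mathbf y_u^{\mathsf T}$. Thus,
$$\Phi_{tu}^2\le2Qe^{\kappa}\quad(u\ge t),\qquad \Phi_{tu}^2\le2Qe^{-\lambda}\quad(u<t).$$

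*Comparison.* Let $\mathbf U$ be the upper triangular part of $\boldsymbol\Phi$, including the diagonal. All its squared singular values are at most $2QT^2e^\kappa$. Since $\boldsymbol\Phi$ has rank at most $Q$, the smallest $T-Q$ of them are at most $\|\mathbf U-\boldsymbol\Phi\|^2\le2QT^2e^{-\lambda}$. Consequently,
$$1=(\det\mathbf U)^2\le(2QT^2e^{\kappa})^{Q}(2QT^2e^{-\lambda})^{T-Q},$$
which is (4). □

The third lemma constructs long transients from diagonal FIMs. Such a sensor is a nonnegative vector indexed by $\mathcal I=[D]\times[N]$.

Let $\mathcal J_1,\dots,\mathcal J_L$ be distinct nonempty subsets of $\mathcal I$, in order of nonincreasing size. Let $\mathcal O$ be a family of subsets of $\mathcal I$, none of which contains any $\mathcal J_t$. For $\lambda\ge1$, put
$$w_t=\lambda(6n)^{L+1-t}\quad(t\le L),\qquad w_{L+1}=0.$$
Define $v_i(t)=e^{-w_u}$, where $u$ is the least index with $u\ge t$ and $i\in\mathcal J_u$, or $u=L+1$ if there is none. Sensor $t$ has the entries $v_i(t+1)$ on $\mathcal J_t$. Each member of $\mathcal O$ defines a sensor with entries $3$ on that member. All other entries are zero.

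In words, sensor $t$ raises each of its coordinates just to the level at which that coordinate is next needed.

**Lemma 3.** *Suppose that only these sensors remain, and that the current matrix, including $\varepsilon\mathbf I$, is diagonal with entries in $[v_i(1),2v_i(1)]$. Then the untruncated rule selects $1,\dots,L$ in this order. Each step increases $\sum_d f$ by at least $\lambda$, and all entries stay at most $2$. The truncated rule does the same if truncation leaves these $L$ gains unchanged.*

**Proof.** After sensors $1,\dots,t-1$ are added, entry $i$ lies in $[v_i(t),2v_i(t)]$. This follows by induction, because $v_i(t+1)\ge2v_i(t)$ on $\mathcal J_t$ and $v_i(t+1)=v_i(t)$ elsewhere.

Sensor $t$ therefore gains at least $|\mathcal J_t|(w_t-w_{t+1}-1)\ge\lambda$.

Any other remaining sensor misses an element of $\mathcal J_t$, and it raises no entry above $5<e^2$. Its gain is at most $w_t+2$ per coordinate in $\mathcal J_t$, and at most $w_{t+1}+2$ per other coordinate. In total, it gains at most
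$$(|\mathcal J_t|-1)w_t+n(w_{t+1}+2).$$
Sensor $t$ thus wins by at least $w_t-n(2w_{t+1}+3)>0$. Truncation can only reduce the competing gains. □

**Proof of Theorem 1.** For 1), we may assume $K\ge T$. By (2) and Lemma 1, Lemma 2 applies with $\kappa=0$ and $\lambda=b_T$.

For 2), list all $Q$ nonempty subsets of $\mathcal I$ with at most $\rho$ elements in each block, and take $\mathcal O$ empty. Multiply coordinate $i$ of every sensor, and of the starting matrix $\operatorname{diag}(v_i(1))$, by $\varepsilon/v_i(1)$. This preserves the gains and turns the starting matrix into $\varepsilon\mathbf I$.

Let each threshold be the value attained by the full sensor set, so that truncation is inactive. Lemma 3 gives $b_Q\ge\lambda$. Each nonzero entry of sensor $t$ is at least $\varepsilon e^{w_t-w_{t+1}}\ge e^\lambda\varepsilon$. □

## 4. Theoretical performance analysis

### 4.1. State-of-the-art optimality guarantees

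Wolsey [5] proves $K\le K_{\rm opt}(1+\ln(\beta_1/\beta_K))$. The problem that remains after $T-1$ steps has optimal size at most $K_{\rm opt}$. Hence, for $T\le K$,
$$K\le T-1+K_{\rm opt}\big(1+\ln(\beta_T/\beta_K)\big). \tag{7}$$
This is the argument of [1, Theorem 2], where $T=N^*+1$. Both gains in (7) depend on the data.

### 4.2. Optimality guarantees independent of the data

**Proposition 1.** *Suppose that $D\beta_T\le b$, where $b\ge1$. Then*
$$K_\eta\le T+K_{\rm opt}\big(11+\ln(NDb/\eta)\big). \tag{8}$$
*For $\mathbf P_{\rm avg}$, which includes $\mathbf P_1$ with $D=1$, we also have*
$$K\le T+K_{\rm opt}\big(16+\ln(NDb)\big). \tag{9}$$

**Proof.** See Appendix A. □

**Theorem 2.** *Let $0<\delta\le1$ and $0<\eta\le1$. For both problems and every $\varepsilon>0$,*
$$K\le(1+\delta)Q+K_{\rm opt}\Big(1+\ln^+\frac{9N}{\delta\beta_K}\Big), \tag{10}$$
$$K_\eta\le(1+\delta)Q+K_{\rm opt}\Big(15+\ln\frac{N^2D^2}{\delta\eta}\Big). \tag{11}$$
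*For $\mathbf P_{\rm avg}$, we also have*
$$K\le(1+\delta)Q+K_{\rm opt}\Big(20+\ln\frac{N^2D^2}{\delta}\Big). \tag{12}$$

**Proof.** Take $T=Q+\lceil\delta Q\rceil\le2Q$. Then $T/(T-Q)\le2/\delta$ and $\ln(2QT^2)\le\ln(8Q^3)\le6ND\ln2$. So (3) gives $D\beta_T\le9ND/\delta$. Substitute this into (7), (8) and (9). □

**Remark 1.** (Necessity of the tolerance for $\mathbf P_1$): The dependence on $\beta_K$ or $\eta$ cannot be dropped. This is the familiar behavior of greedy covering with real data [6].

Take $N=1$, $D=2$, $\gamma_1=\gamma_2=0$ and $\varepsilon\le1/2$. The sensors $(1,0)$ and $(0,1)$ form a feasible pair. Add the sensors $(x_t,x_t)$ for $t\le L$, defined by $\varepsilon+x_1+\dots+x_t=\exp(-3^{-t})$. The sequence $x_t$ is decreasing.

At step $t\le L$, the sensor $(x_t,x_t)$ removes more than half of the deficit, while each member of the pair removes exactly half. Hence $K>L$ for arbitrary $L$, although $K_{\rm opt}=2$.

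### 4.3. Tightness of the optimality guarantees

**Theorem 3.** *For both problems, there are instances with all thresholds equal to $N\ln3$ that have the following properties for every sufficiently small $\varepsilon$ and every $0<\eta\le1$.*

1) *For $\rho=N$ and $ND\ge3$, we have $N^*=1$, $K_{\rm opt}=2$ and*
$$K\ge K_\eta\ge2^{ND}-3\cdot2^{ND/2}.$$

2) *For $\rho=1$ and $D\ge3$, we have $N^*=N$, $K_{\rm opt}\le2N$ and*
$$K\ge K_\eta\ge(N+1)^D-N^D-2N\cdot2^{\lceil D/2\rceil}.$$

**Proof.** We use Lemma 3 with $\lambda=1$. We add *starter* sensors, whose supports partition $\mathcal I$ and whose entries are $v_i(1)$.

For 1), use one starter. Let $\mathcal O$ split $\mathcal I$ into two parts of sizes $a=\lfloor n/2\rfloor$ and $n-a$. List all proper subsets of $\mathcal I$ that meet both parts. Then $L=(2^a-1)(2^{n-a}-1)-1$.

For 2), use $N$ starters with supports $[D]\times\{j\}$. Let $\mathcal O$ consist of the $2N$ sets obtained by splitting each of these supports as evenly as possible. List all sets that have at most one element per block, have fewer than $D$ elements, and lie in no member of $\mathcal O$. Then $L\ge(N+1)^D-N^D-2N\cdot2^{\lceil D/2\rceil}$.

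As $\varepsilon\to0$, a sensor that raises the total rank by $r$ gains $r\ln(1/\varepsilon)+O(1)$. An unused starter raises the rank by more than any non-starter. The starters are therefore selected first, which gives the stated values of $N^*$.

Lemma 3 then applies, because entries at most $2$ reach no threshold. After its $L$ steps, the deficit is still at least $n\ln(3/2)>1$. This gives the bounds on $K_\eta$.

The sensors in $\mathcal O$ form a feasible set. Finally, $K_{\rm opt}=1$ would force $K=1$, so $K_{\rm opt}=2$ in case 1). □

**Corollary 1.** *For unrestricted rank and $ND\to\infty$, the supremum of $K/K_{\rm opt}$ for $\mathbf P_{\rm avg}$ is $(1+o(1))2^{ND-1}$. The same holds for $K_\eta/K_{\rm opt}$ in $\mathbf P_1$, for each fixed $\eta\in(0,1]$.*

**Proof.** If $K_{\rm opt}=1$, then $K=1$. Otherwise, use (11) and (12) with $\delta=1/(ND)$. Theorem 3 gives the lower bound. □

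**Remark 2.** (Scope of the worst case): Theorem 3 is consistent with [1, Theorem 2]. It shows that the multiplier in that theorem can be exponentially large even when $N^*\le N$. These instances have an extreme dynamic range, which Wolsey's bound shows to be necessary. For a completed run, (7) evaluated with the observed gains may be much smaller than (10).

## 5. Applications: Rational models and localization

The constructions above let a sensor behave differently at every grid point. Localization models do not have this freedom. The next result shows that the transient is no longer than at a single point when the metric varies little on average.

**Proposition 2.** *Suppose that every nonempty $\mathcal S$ with $|\mathcal S|\le q$ admits a number $c(\mathcal S)$ such that*
$$\frac1D\sum_d\big|f(\mathcal S,\boldsymbol\theta_d)-c(\mathcal S)\big|\le\omega. \tag{13}$$
*Then, for both problems and all thresholds,*
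$$\beta_q\le\Gamma:=2q\ln(2q^3)+5q^3\omega. \tag{14}$$

**Proof.** See Appendix B. □

Let $\mathcal U_0\subset\mathbb R^N$ be a convex body. A model is *rational of degree $\nu\ge1$* if $\mathbf F_m=\mathbf P_m/p_m$, where the entries of $\mathbf P_m$ and the scalar $p_m\not\equiv0$ are polynomials of degree at most $\nu$. We require $\mathbf P_m\succeq0$, $\operatorname{rank}\mathbf P_m\le\rho$ and $p_m\ge0$ on $\mathcal U_0$.

A *jittered grid* divides $\mathcal U_0$ into $D$ cells of equal volume and draws one uniform point from each cell, independently.

**Theorem 4.** *Fix a rational model of degree $\nu$ and $0<\alpha<1$. With probability at least $1-\alpha$ over a jittered grid, (14) holds simultaneously for all $\varepsilon>0$ and all thresholds, with*
$$\omega=4N^2q\nu\Big(\ln(4\sqrt N)+\frac1D\ln\frac{(N+1)M^q}{\alpha}\Big). \tag{15}$$
*On this event,*
$$K\le q-1+K_{\rm opt}\big(1+\ln^+(\Gamma/\beta_K)\big),\qquad K_\eta\le q+K_{\rm opt}\big(11+\ln(ND^2\Gamma/\eta)\big).$$
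*For $\mathbf P_{\rm avg}$, we also have $K\le q+K_{\rm opt}(16+\ln(ND^2\Gamma))$.*

**Proof.** See Appendix C. □

The number $q-1$ cannot be reduced. Indeed, constant models are rational, and they reproduce the case $D=1$ of Theorem 1.

The terrestrial range model of [1, Section 5.1], with anchors $\mathbf a_m$, has
$$\mathbf F_m(\boldsymbol\theta)=\frac{(\boldsymbol\theta-\mathbf a_m)(\boldsymbol\theta-\mathbf a_m)^{\mathsf T}}{\sigma^2\|\boldsymbol\theta-\mathbf a_m\|^4}.$$
Here $N=2$, $q=3$ and $\nu=4$. On a jittered grid, with probability at least $1-\alpha$,
$$\beta_3=O\big(1+\ln(M/\alpha)/D\big).$$
The constant is absolute. It does not depend on $\varepsilon$, the noise level or the anchor positions, which may be nearly collinear or lie inside $\mathcal U_0$. The transient thus ends after two steps, whereas general rank-one models with $N=2$ can take $3^D-1$.

The constants are not optimized. Theorem 4 is not claimed for a fixed lattice, where a grid point may lie arbitrarily close to a zero of the determinant. In that case, Proposition 2 applies with the actual value of $\omega$.

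## 6. Conclusions

The worst-case transient of greedy log-determinant selection equals the dimension of a truncated exterior algebra, with the constants removed. It can be exponentially longer than the time needed to reach full rank. For unrestricted rank, it determines the asymptotic worst-case ratio under the averaged constraint, and under pointwise constraints with a fixed tolerance. For rational models on jittered grids, it drops with high probability to its single-point value, which is $N$ for rank-one sensors.

## Appendix A. Proof of Proposition 1

Write $k=K_{\rm opt}$. By (2), $R_t\le e^{-1/k}R_{t-1}$.

*Gains above one.* We have $R_{T-1}\le kb$. After $\lceil k\ln b\rceil$ further steps, the deficit is at most $k$. The last of the next $k$ gains is then at most $1$. So $b_{t_0}\le1$ for some $t_0\le T+k\ln b+k$.

*Halving the gain.* Suppose that $b_t\le x=2^{-i}\le1$. Use the matrices of Lemma 1, with $\mathbf H_u=0$ for $u>K$. For $u\ge t$, put $\mathbf X_u=\mathbf A_{t-1}^{-1/2}\mathbf H_u\mathbf A_{t-1}^{-1/2}$. Then
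$$\operatorname{tr}\mathbf X_u\le\det(\mathbf I+\mathbf X_u)-1\le e^x-1\le2x.$$
With $m=5n/x$, the arithmetic–geometric mean inequality gives
$$m\,b_{t+m}\le\sum_{u=t}^{t+m-1}b_u=\ln\det\Big(\mathbf I+\sum_{u=t}^{t+m-1}\mathbf X_u\Big)\le n\ln11.$$
Hence $b_{t+m}<x/2$. Repeating this until $2^{-i}\le n/k$ takes at most $10k$ steps in total.

We reach some $t_1\le t_0+10k$ with $b_{t_1}\le n/k$, so that $R_{t_1-1}\le n$. Another $\lceil k\ln(n/\eta)\rceil$ steps bring the deficit to at most $\eta$. This proves (8).

*Exact termination for $\mathbf P_{\rm avg}$.* Let $t_2=K_{\ln2}$. By (8), it suffices to show $K\le t_2+4k$. We may assume $t_2<K-1$.

Let $\mathbf F_j$ be the block diagonal matrix of the FIMs of sensor $j$, and put $\mathcal S=\mathcal S^{(K-1)}$. Let $\mathbf A$ and $\mathbf A'$ be the accumulated matrices of $\mathcal S$ and $\mathcal S^{(t_2)}$, including $\varepsilon\mathbf I$. Since $\mathbf A\succeq\mathbf A'$ and $\det\mathbf A\le2\det\mathbf A'$, we have $\mathbf A\preceq2\mathbf A'$.

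Let $\mathcal Z$ consist of the sensors selected at steps $t_2+1,\dots,K-1$ that lie outside an optimal set $\mathcal S_{\rm opt}$. Put
$$\mathbf B=\mathbf A-\sum_{j\in\mathcal Z}\mathbf F_j\succeq\mathbf A'\succeq\mathbf A/2.$$
We use the inequality $\ell(\mathbf X/2,\mathbf F)\le2\ell(\mathbf X,\mathbf F)$, which follows from $1+2x\le(1+x)^2$.

For $j\notin\mathcal S$, it gives $\ell(\mathbf B,\mathbf F_j)\le2\ell(\mathbf A,\mathbf F_j)\le2b_{K-1}$, because step $K-1$ is greedy and untruncated. Since $\mathcal S_{\rm opt}$ is feasible and disjoint from $\mathcal Z$, submodularity yields
$$D\bar\gamma\le\ln\det\mathbf B+2\,|\mathcal S_{\rm opt}\setminus\mathcal S|\,b_{K-1}.$$
For $j\in\mathcal Z$, it gives $\ell(\mathbf A,\mathbf F_j)\ge\ell(\mathbf A',\mathbf F_j)/2\ge b_{K-1}/2$. Adding these sensors to $\mathbf B$ one at a time yields
$$D\bar\gamma>\ln\det\mathbf A\ge\ln\det\mathbf B+|\mathcal Z|\,b_{K-1}/2.$$
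Thus $|\mathcal Z|<4|\mathcal S_{\rm opt}\setminus\mathcal S|$. Therefore,
$$K-t_2\le|\mathcal Z|+|\mathcal S_{\rm opt}\cap\mathcal S|+1\le4k. \qquad □$$

## Appendix B. Proof of Proposition 2

Put $T=q\ge2$, and assume $K\ge T$. Consider the $P=T(T+1)/2$ sets $\mathcal S_{tu}=\mathcal S^{(t-1)}\cup\{s_u\}$, for $1\le t\le u\le T$.

Summing (13) over these sets shows that some grid point $\boldsymbol\theta_*$ satisfies $|f(\mathcal S_{tu},\boldsymbol\theta_*)-c(\mathcal S_{tu})|\le P\omega$ for all of them. Write $x_{tu}=f(\mathcal S_{tu},\boldsymbol\theta_*)$ and $x_t=x_{tt}$.

For $\mathbf P_1$, let $\varphi(x)=\frac1D\sum_d\min(x,\gamma_d)$. For $\mathbf P_{\rm avg}$, let $\varphi(x)=x$. This function is nondecreasing, concave and 1-Lipschitz. The average that the greedy rule maximizes, evaluated at $\mathcal S_{tu}$, therefore differs from $\varphi(x_{tu})$ by at most $(P+1)\omega\le E:=T^2\omega$.

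Put $h=x_T-x_{T-1}$ and $\Delta=\varphi(x_T)-\varphi(x_{T-1})\le h$. Then $\beta_T\le\Delta+2E$. If $\Delta\le4TE$, we obtain $\beta_T\le5T^3\omega$, and we are done.

Suppose that $\Delta>4TE$. For $t<u$, the greedy choice gives $\varphi(x_{tu})-\varphi(x_t)\le2E$. Moreover, $x_t\le x_{T-1}$ and $x_{tu}\le x_T$. If $x_{tu}>x_t$, concavity shows that the chord slope of $\varphi$ on $[x_t,x_{tu}]$ is at least $\Delta/h$. In all cases,
$$x_{tu}-x_t\le\frac{2Eh}{\Delta}\le\kappa:=\frac{h}{2T}.$$

At the single point $\boldsymbol\theta_*$, the selected FIMs thus satisfy $\ell_{tu}\le\ell_{tt}+\kappa$. They also satisfy $\ell_{tt}\ge\ell_{tT}-\kappa\ge h-\kappa$. Lemma 2 for one block, where $Q=T-1$, gives
$$h-\kappa\le T\ln(2T^3)+(T-1)\kappa.$$
Hence $h\le2T\ln(2T^3)$, and $\beta_T\le h+2E\le\Gamma$. □

## Appendix C. Proof of Theorem 4

We use the Remez inequality of Brudnyi and Ganzburg [15]. For a polynomial $p$ of degree at most $r$ and a measurable set $\mathcal E\subset\mathcal U_0$ of positive volume,
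$$\max_{\mathcal U_0}|p|\le\Big(\frac{4N\operatorname{vol}\mathcal U_0}{\operatorname{vol}\mathcal E}\Big)^r\sup_{\mathcal E}|p|.$$

Take $r=Nq\nu$. For $p\not\equiv0$, put $X_p(\boldsymbol\theta)=\ln(\max_{\mathcal U_0}|p|/|p(\boldsymbol\theta)|)\ge0$. For a uniform point of $\mathcal U_0$, the inequality gives $\Pr(X_p\ge x)\le4Ne^{-x/r}$. Hence
$$\mathbb E\,e^{X_p/(2r)}\le\int_0^\infty\min(1,4N/y^2)\,dy=4\sqrt N.$$
By independence and the arithmetic–geometric mean inequality over the cells,
$$\mathbb E\exp\Big(\sum_dX_p(\boldsymbol\theta_d)/(2r)\Big)\le(4\sqrt N)^D.$$
Markov's inequality shows that, except with probability at most $e^{-z}$,
$$\frac1D\sum_dX_p(\boldsymbol\theta_d)\le2r\big(\ln(4\sqrt N)+z/D\big). \tag{C.1}$$

For nonempty $\mathcal S$ with $|\mathcal S|\le q$, write $\sum_{m\in\mathcal S}\mathbf F_m=\mathbf P_{\mathcal S}/p_{\mathcal S}$, where $p_{\mathcal S}=\prod_{m\in\mathcal S}p_m$. Put $e_j=\operatorname{tr}C_j(\mathbf P_{\mathcal S})$. The polynomials $p_{\mathcal S},e_1,\dots,e_N$ are nonnegative on $\mathcal U_0$ and have degree at most $r$.

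There are at most $(N+1)M^q$ such polynomials over all $\mathcal S$, and none involves $\varepsilon$. Take $z=\ln((N+1)M^q/\alpha)$. With probability at least $1-\alpha$, (C.1) holds for all of them that are not identically zero.

For every $\varepsilon>0$,
$$f(\mathcal S,\boldsymbol\theta)=\ln\sum_{j=0}^N\varepsilon^{N-j}\frac{e_j(\boldsymbol\theta)}{p_{\mathcal S}(\boldsymbol\theta)^j}.$$
Define $c(\mathcal S)$ by replacing each polynomial in this expression with its maximum on $\mathcal U_0$. A termwise comparison, omitting the terms that vanish identically, gives
$$|f(\mathcal S,\boldsymbol\theta)-c(\mathcal S)|\le\sum_{j=1}^NX_{e_j}(\boldsymbol\theta)+NX_{p_{\mathcal S}}(\boldsymbol\theta).$$
Averaging over the grid proves (13) with the value (15). Proposition 2 then gives (14). The bounds on $K$ and $K_\eta$ follow from (7)–(9) with $T=q$ and $b=D\Gamma$. □
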